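# A Short Proof of the Vector Variational Principle for ε-Correct Weakly Efficient Points

Claude

*Autonomous unpublished manuscript*

We give a short proof of Bolintinéanu's Ekeland-type principle for ε-correct weakly efficient points. It uses no scalarizing function, no compactness and no ordering principle. It applies to maps with closed level sets from a complete metric space into a Banach space ordered by a closed convex pointed cone with nonempty interior.

*Keywords:* Vector optimization, ε-efficiency, weakly efficient points, stationary sequences, Ekeland variational principle

## 1. Introduction

The function $f(x)=\exp x$ has no minimum on $\mathbb R$, but $f+\delta|\cdot-b|$ is minimal at $b$ as soon as $\exp b\le\delta$. Ekeland's principle [6] shows that such a point $b$ can be found near any almost minimizer of a lower semicontinuous function on a complete metric space. The main theorem of [4] is the following vector version; the terms are recalled in Section 2.

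**Theorem 1.1** ([4, Theorem 3.3]). *Let $X$ be a reflexive Banach space and let $F:X\to Y\cup\{+\infty_C\}$ be proper and positively weakly l.s.c. Suppose that $F(a)-\varepsilon e\in\mathrm{INF}_w(F)$, where $a\in X$, $\varepsilon>0$ and $e\in C\cap B$. Then for each $\gamma>0$ there is $b\in X$ such that*

(i) $\|a-b\|\le\gamma$,

(ii) *$b$ is weakly efficient for $x\mapsto F(x)+\frac{\varepsilon}{\gamma}\|x-b\|e$,*

(iii) $F(b)\le_C F(a)-\frac{\varepsilon}{\gamma}\|a-b\|e$.

Our purpose is to prove this theorem directly from completeness. The hypothesis on $a$ implies that every descent path starting at $a$ has length at most $\gamma$. We therefore descend by long steps until none is left, then by shorter ones, and take the limit.

The argument needs neither reflexivity nor the weak topology. As a consequence, the result of [4] on stationary sequences holds in any Banach space, for convex or differentiable maps with closed level sets, and without the "correctness" assumption. The separate finite dimensional principle with a smooth perturbation, [4, Theorem 3.1], is not reproved here. Earlier proofs, and the ideas borrowed from them, are discussed in Remarks 3.4 and 3.5.

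## 2. Preliminaries

### 2.1. The ordered space

Throughout, $Y\ne\{0\}$ is a real Banach space, $B$ is its closed unit ball, and $C\subset Y$ is a closed convex pointed cone with nonempty interior. We write $y\le_C z$ if $z-y\in C$, and $y<_C z$ if $z-y\in\operatorname{int}C$.

Since $C+\operatorname{int}C\subset\operatorname{int}C$, inequalities can be added or chained, and the result is strict if one of them is. Since $0\notin\operatorname{int}C$, the relation $y<_C y$ never holds. We adjoin an element $+\infty_C$, strictly greater than every element of $Y$. Finally, $\Lambda$ is the nonempty set of norm-one functionals in $Y^*$ that are nonnegative on $C$.

### 2.2. Extended valued maps

Let $X$ be a metric space and $F:X\to Y\cup\{+\infty_C\}$. Put $\operatorname{dom}F=F^{-1}(Y)$, and call $F$ *proper* if this set is nonempty. A point $b\in\operatorname{dom}F$ is *weakly efficient* if no $x$ satisfies $F(x)<_C F(b)$. The *weakly infimal set* is

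$$\mathrm{INF}_w(F)=\{y\in\overline{F(\operatorname{dom}F)}\mid \text{no } x\in X \text{ satisfies } F(x)<_C y\}.$$

In [4] this set may also equal $\{-\infty_C\}$, a case excluded by the hypothesis of Theorem 1.1. A point $a$ satisfying that hypothesis is called *ε-correct weakly efficient*; it necessarily lies in $\operatorname{dom}F$.

The map $F$ is *$C$-semicontinuous* if the level sets $L(F;y)=\{x\mid F(x)\le_C y\}$, $y\in Y$, are closed. When $X$ is a Banach space, $F$ is *positively weakly l.s.c.* if each $F_\lambda=\lambda\circ F$, $\lambda\in\Lambda$, is weakly lower semicontinuous. Here $\lambda(+\infty_C)=+\infty$.

**Remark 2.1.** A positively weakly l.s.c. map is $C$-semicontinuous. Indeed, the separation theorem gives $L(F;y)=\bigcap_{\lambda\in\Lambda}\{x\mid F_\lambda(x)\le\langle\lambda,y\rangle\}$, which is weakly closed and hence closed.

## 3. A descent path ends at an Ekeland point

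### 3.1. The variational principle

**Theorem 3.1.** *Let $(X,d)$ be a complete metric space and let $F:X\to Y\cup\{+\infty_C\}$ be $C$-semicontinuous. Let $a\in\operatorname{dom}F$, $e\in C$ and $\varepsilon>0$ be such that*

$$\text{no } x\in X \text{ satisfies } F(x)<_C F(a)-\varepsilon e. \tag{1}$$

*Let $\gamma>0$ and put $v=\frac{\varepsilon}{\gamma}e$. Then there is $b\in\operatorname{dom}F$ such that*

(i) $d(a,b)\le\gamma$,

(ii) *$b$ is weakly efficient for $x\mapsto F(x)+d(x,b)v$,*

(iii) $F(b)\le_C F(a)-d(a,b)v$.

**Proof.** Call a move from $z\in\operatorname{dom}F$ to $x$ a *step*, of length $d(x,z)$, if $F(x)+d(x,z)v<_C F(z)$. If one or more consecutive steps of total length $s$ lead from $a$ to $x$, adding their inequalities gives

$$F(x)<_C F(a)-sv. \tag{2}$$

Hence $s<\gamma$, since otherwise $F(x)<_C F(a)-\gamma v$, contrary to (1).

Starting from $a$, take steps of length at least $1$ as long as possible, then steps of length at least $1/2$ as long as possible, then at least $1/3$, and so on. The total length stays below $\gamma$, so the $n$-th stage ends after finitely many steps (possibly none), at a point $x_n$ from which there is no step of length at least $1/n$. The whole path has length at most $\gamma$, so $(x_n)$ converges to a point $b$ satisfying (i).

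Since $F$ decreases along the path and $L(F;F(x_n))$ is closed, we have $F(b)\le_C F(x_n)$. Together with (2) and the triangle inequality, this gives

$$F(b)\le_C F(x_n)\le_C F(a)-d(a,x_n)v.$$

Letting $n\to\infty$ yields (iii), because $C$ is closed.

Suppose that (ii) fails, so that $F(x)+d(x,b)v<_C F(b)$ for some $x$. Then $x\ne b$. For large $n$ we thus have $d(x,x_n)\ge1/n$ and, because $\operatorname{int}C$ is open,

$$F(x)+d(x,x_n)v<_C F(b)\le_C F(x_n).$$

This is a step from $x_n$ of length at least $1/n$, a contradiction. □

**Proof of Theorem 1.1.** The map $F$ is $C$-semicontinuous by Remark 2.1, and $F(a)-\varepsilon e\in\mathrm{INF}_w(F)$ implies (1). Apply Theorem 3.1. □

### 3.2. Scalar stationarity

Now let $X$ be any Banach space. We assume one of the following:

- (H1) $F$ is $C$-convex, that is, convex with respect to $\le_C$. Then $\partial F_\lambda$ denotes the convex subdifferential.
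- (H2) $\operatorname{dom}F$ is open and $F$ is Gâteaux differentiable on it. Then $\partial F_\lambda(x)$ denotes $\{\lambda\circ F'(x)\}$.

The next statement contains [4, Corollaries 3.4 and 3.5]. Its proof is the separation argument used there, arranged to cover both cases.

**Corollary 3.2.** *In Theorem 3.1, let $X$ be a Banach space and assume (H1) or (H2). Then there are $\lambda\in\Lambda$ and $\xi\in\partial F_\lambda(b)$ with $\|\xi\|\le\varepsilon\|e\|/\gamma$.*

**Proof.** Under (H1), put $P(h)=F(b+h)-F(b)$ on $D=\operatorname{dom}F-b$. Under (H2), put $P(h)=F'(b)h$ on $D=X$. In both cases $P(h)+\|h\|v\notin-\operatorname{int}C$ for all $h\in D$. Under (H1) this is (ii). Under (H2) it follows by applying (ii) at $b+th$, dividing by $t$ and letting $t\to0^+$.

Thus the convex set $A=\{P(h)+\|h\|v\mid h\in D\}+C$ does not meet the open convex cone $-\operatorname{int}C$. By separation, some $\lambda\in Y^*$ of norm one is nonnegative on $A$. As $C\subset A$, we have $\lambda\in\Lambda$, and

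$$\langle\lambda,P(h)\rangle\ge-\|v\|\,\|h\|\qquad(h\in D).$$

Under (H2) this says that $\|\lambda\circ F'(b)\|\le\|v\|$. Under (H1) it says that $b$ minimizes $F_\lambda+\|v\|\,\|\cdot-b\|$. The Moreau–Rockafellar rule $\partial(f+g)=\partial f+\partial g$, valid for $f$ proper convex and $g$ finite, convex and continuous, then gives $\xi\in\partial F_\lambda(b)$ with $\|\xi\|\le\|v\|$. □

**Theorem 3.3.** *Let $X$ be a Banach space and let $F$ be $C$-semicontinuous and satisfy (H1) or (H2). Let $(a_n)\subset\operatorname{dom}F$ satisfy $\operatorname{dist}(F(a_n),\mathrm{INF}_w(F))\to0$. Then there is a sequence $(b_n)$ such that*

(i) $\|a_n-b_n\|\to0$,

(ii) *$\|\xi_n\|\to0$ for some $\lambda_n\in\Lambda$ and $\xi_n\in\partial F_{\lambda_n}(b_n)$,*

(iii) $F(b_n)\le_C F(a_n)$.

**Proof.** Fix $u$ with $u+B\subset C$. Choose $y_n\in\mathrm{INF}_w(F)$ and positive numbers $\varepsilon_n\to0$ with $\|F(a_n)-y_n\|\le\varepsilon_n$. Then $F(a_n)-\varepsilon_nu\le_C y_n$, so (1) holds for $a_n$, $\varepsilon_n$ and $e=u$. Apply Theorem 3.1 and Corollary 3.2 with $\gamma=\sqrt{\varepsilon_n}$. □

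This contains [4, Theorem 3.6], where $X$ is reflexive, $F$ is positively weakly l.s.c., and each $a_n$ is $\varepsilon_n$-correct weakly efficient with $\varepsilon_n\to0$.

**Remark 3.4.** The proof of Theorem 1.1 in [4] introduces a truncated perturbation, minimizes a scalarization of it on a weakly compact set, and verifies (ii) in two cases. That route can be shortened as well.

Put $H=F+\|\cdot-a\|v$ and fix $\lambda\in\Lambda$. The map $H$ is positively weakly l.s.c., so $H_\lambda$ has a minimizer $b$ on the nonempty weakly compact set

$$K=\{x\mid \|x-a\|\le\gamma,\ H(x)\le_C F(a)\}.$$

Membership in $K$ gives (i) and (iii). If (ii) failed at $x$, the triangle inequality would give $H(x)<_C H(b)\le_C F(a)$. Then $x\in K$ by (1), and $H_\lambda(x)<H_\lambda(b)$ because $\lambda$ is positive on $\operatorname{int}C$. This contradicts the choice of $b$.

In the scalar finite dimensional case, minimizing such an $H$ is the idea of Hiriart-Urruty [7]. Even in this reduced form, the argument rests on weak compactness of balls, weak lower semicontinuity of the norm, scalarization and the Weierstrass theorem. The proof of Theorem 3.1 uses none of these.

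**Remark 3.5.** Vector Ekeland principles on complete metric spaces are well known, and our contribution is the proof rather than the metric setting. Tammer [10] uses a nonlinear scalarization. Bednarczuk and Zagrodny [3] use a linear functional, a lower bound on $F$ and a maximal element theorem. Bao, Gutiérrez, Novo and Ródenas-Pedregosa [1] combine scalarizations with a scalar principle and a revised form of the fixed point theorem of [5].

The closest statements we know are those of Qiu, [8, Corollary 3.6] and [9, Theorem 4.2]. They need no lower bound, assume (1) with $\le_C$ in place of $<_C$, and give a strict minimizer of the perturbed map. Their proofs develop Gerstewitz's function and verify the three hypotheses of a separately proved order principle.

The closest method is that of Dancs, Hegedüs and Medvegyev [5], who work with the distances along a descending chain instead of a scalar potential. Bao and Mordukhovich [2] use an iteration of that kind for set-valued maps under a lower boundedness assumption. Exhausting the long steps is a variant of this classical device.

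Deducing $d(a,b)\le\gamma$ from approximate efficiency is also standard. In [3, 8, 9] it is done at the end, once $b$ has been found by other means. Here the same estimate is applied at the start, to the length of the whole path, and so it also gives the existence of $b$. This is what makes scalarization and lower bounds unnecessary.

## References

[1] T. Q. Bao, C. Gutiérrez, V. Novo, J. L. Ródenas-Pedregosa: Exact and approximate vector Ekeland variational principles, Optimization 71 (2022).

[2] T. Q. Bao, B. S. Mordukhovich: Variational principles for set-valued mappings with applications to multiobjective optimization, Control Cybernet. 36 (2007) 531–562.

[3] E. M. Bednarczuk, D. Zagrodny: Vector variational principle, arXiv:0907.1213 (2009).

[4] S. Bolintinéanu (H. Bonnel): Vector variational principles; ε-efficiency and scalar stationarity, J. Convex Analysis 8 (2001) 71–85.

[5] S. Dancs, M. Hegedüs, P. Medvegyev: A general ordering and fixed-point principle in complete metric space, Acta Sci. Math. (Szeged) 46 (1983) 381–388.

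[6] I. Ekeland: On the variational principle, J. Math. Anal. Appl. 47 (1974) 324–353.

[7] J.-B. Hiriart-Urruty: A short proof of the variational principle for approximate solutions of a minimization problem, Amer. Math. Monthly 90 (1983) 206–207.

[8] J.-H. Qiu: A pre-order principle and set-valued Ekeland variational principle, arXiv:1311.4951 (2013).

[9] J.-H. Qiu: A partial order principle and vector variational principle for ε-efficient solutions in the sense of Németh, arXiv:1611.03301 (2016).

[10] C. Tammer: A generalization of Ekeland's variational principle, Optimization 25 (1992) 129–141.
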